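\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Variable selection for sparse classifiers in high dimensions:\\ sample complexity and a computational gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to find the support of a $k$-sparse minimizer of the theoretical hinge loss or quantile loss. No generative model is assumed, and the nonzero coefficients are at least $b$ in absolute value. Under quadratic growth, and for designs dominated by a well-conditioned Gaussian, the answer is $\sqrt k/b^2+k/b^{4/3}$ up to logarithmic factors. This is polynomially smaller than the $k/b^2$ which follows from optimal L2 bounds. We then prove that no polynomial-time procedure improves on $k/b^2$ by a power of $k$, unless worst-case lattice problems have efficient quantum algorithms. Thresholding the Slope estimator is therefore essentially optimal among tractable methods. For coefficients of order $k^{-1/2}$, the problem takes $k^{5/3}$ samples statistically and $k^2$ samples in polynomial time.
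\end{abstract}

\section{Introduction}

A main reason to fit a sparse model is to learn which features it uses. In linear regression, the cost of doing so is well understood. Let the target have $k$ nonzero coefficients out of $p$, each at least $b$ in absolute value. The optimal squared L2 error from $n$ samples is $(k/n)\log(p/k)$, and Slope attains it \cite{BLT}. Thresholding then finds the support when $n\gtrsim k\log(p/k)/b^2$. This is wasteful, because one coefficient is much easier to estimate than the whole vector. With a standard Gaussian design, $k\log(p/k)+\log(p)/b^2$ samples suffice in polynomial time, which is optimal up to logarithms \cite{Wai,NT}. For a unit vector with coefficients of comparable size, $b\asymp k^{-1/2}$ and the cost drops from $k^2$ to $k$.

\medskip

For Support Vector Machines (SVM), the target is the minimizer $\beta^*$ of the theoretical loss, and it does not generate the labels. Dedieu \cite{Ded} studies this model-free problem for the hinge, quantile and logistic losses, and asks whether the guarantees of regression carry over. For the L2 error they do \cite{BC,PWW,ACL,Ded,Ded2}. For variable selection, the usual results require the smallest coefficient to exceed the L2 error \cite{BC,FXZ,ZWWL}. Tan, Wang and Zhou \cite{TWZ} remove this requirement in a well-specified quantile model with a smooth conditional density. Bias corrections for individual coefficients also rely on smoothness \cite{Lin}. A model-free analysis has no such smoothness, since $\mathbb P(y=1\mid x)$ is arbitrary. To our knowledge, the cost of selection at $b\asymp k^{-1/2}$ was only known to lie between $k$ and $k^2$. A $k^2$ barrier appears in \cite{CLTZ}, but for linear measurements with an adversary who sees the design, whereas our samples are independent.

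\medskip

\noindent\textbf{What this paper does:} We show that the analogy with regression fails for variable selection, in two different ways. For the hinge and quantile losses, the sample complexity is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & any $b\lesssim k^{-1/2}$ & $b\asymp k^{-1/2}$\\
\hline
all procedures, up to logarithms & $\sqrt k/b^2+k/b^{4/3}$ & $k^{5/3}$\\
polynomial time, up to logarithms and $k^{\epsilon}$ & $k/b^2$ & $k^2$\\
\hline
\end{tabular}
\end{center}
The first row is unconditional. The lower bound in the second row assumes that continuous learning with errors (CLWE) is hard \cite{BRST}. All our lower bounds hold for a standard Gaussian design and a well-conditioned Hessian, with only one feature in doubt. On that design, the least squares classifier $\E(yx)$ has its support found from $O(\log(p)/b^2)$ samples by averaging. CLWE has been used to show hardness of non-convex problems, such as agnostic learning of halfspaces \cite{DKR,Tie}. Here the gap occurs in a convex problem, for which a linear program is rate-optimal in L2.

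\medskip

Section \ref{sec:asu} sets out the assumptions. Section \ref{sec:main} gives the statistical rate, in Theorem \ref{thm:main}, and the steps that lead to it. Section \ref{sec:poly} treats Slope and gives the computational lower bound, in Theorem \ref{thm:hard}. The proofs are in the appendices.

\section{General assumptions}\label{sec:asu}

We observe $n$ independent copies of $(x,y)\in\R^p\times\mathcal Y$, with unknown law $P$. For a loss $f$, the theoretical loss is $\cL(\beta)=\E f(\ip x\beta;y)$ and $\cL_n$ is its empirical version. We write $\|\cdot\|$ for the Euclidean norm, and $\varphi,\Phi$ for the standard normal density and distribution function.

\subsection{Piecewise linear loss function}

All results hold for both of the following losses. Each comes with a reference measure $\nu$ on $\mathcal Y$.

\paragraph{Example 1: Support Vector Machines} Here $\mathcal Y=\{-1,1\}$, $\nu$ is the counting measure and $f(t;y)=(1-yt)_+$. We set $\vartheta(y)=(1+y)/2$.

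\paragraph{Example 2: Quantile Regression} Here $\mathcal Y=\R$, $\nu$ is the Lebesgue measure and $f(t;y)=\rho_\tau(y-t)-\rho_\tau(y)$, where $\rho_\tau(u)=u(\tau-\1\{u\le0\})$ and $\tau\in(0,1)$ is fixed. We set $\vartheta(y)=\tau$.

\medskip

Both losses are convex and $1$-Lipschitz, with sub-gradient $\partial f(t;y)=\1\{y\le t\}-\vartheta(y)$.

\subsection{Dominated design}

We fix a constant $B\ge1$. The letters $c,C$, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on $B$ and $\tau$ and may change from line to line.

\begin{asu}\label{a1}
For some unknown $\Sigma$ with $B^{-1}I\preceq\Sigma\preceq BI$, the law of $x$ has a density at most $B$ with respect to $N(0,\Sigma)$. The conditional law of $y$ given $x$ has a density at most $B$ with respect to $\nu$.
\end{asu}

For SVM the second condition is automatic, so the labels are unrestricted. The first condition covers Gaussian classes $N(\pm m,\Sigma_0)$ with $\|m\|$ bounded and $\Sigma_0$ well-conditioned: take $\Sigma=\Sigma_0+mm^T$. It is stronger than the sub-Gaussian condition of \cite{Ded}, and we do not know whether our statistical upper bound extends to all sub-Gaussian designs. Under Assumption \ref{a1}, $\cL$ is differentiable and $\nabla\cL(\beta)=\E[\partial f(\ip x\beta;y)x]$.

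\subsection{Growth condition and minimal signal}

\begin{asu}\label{a2}
There is $\beta^*$ such that $\cL(\beta^*+z)-\cL(\beta^*)\ge\|z\|^2/B$ whenever $\|z\|\le1/B$.
\end{asu}

This is the growth condition of \cite{Ded}, imposed in all directions. By convexity, $\beta^*$ is the unique minimizer. We denote its support by $S^*$.

\begin{asu}\label{a3}
We have $|S^*|\le k$, and $|\beta_j^*|\ge b$ for all $j\in S^*$.
\end{asu}

Let $\cP(p,k,b)$ be the class of laws satisfying Assumptions \ref{a1}--\ref{a3}. A selector $\hat S$ may be randomized and may depend on $B,k,b$. It \emph{succeeds} if $\mathbb P(\hat S=S^*)\ge0.9$ for every $P\in\cP(p,k,b)$. Let $n^*(p,k,b)$ be the smallest sample size at which some selector succeeds. A vector of bounded norm with $k$ nonzero coefficients has $b=O(k^{-1/2})$, so we work in this range.

\section{Main results}\label{sec:main}

Our first main result identifies $n^*$. The constant $B_0$, which depends only on the loss, comes from Lemma \ref{lem:inst} below.

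\begin{theorem}\label{thm:main}
Let $B\ge B_0$, $C\le k\le p$ and $0<b\le c/\sqrt k$. Then
\[
c\left(\frac{\sqrt k}{b^2}+\frac{k}{b^{4/3}\log^{2/3}k}\right)\le n^*(p,k,b)\le C\left(\frac{\sqrt k}{b^2}+\frac{k}{b^{4/3}}\right)\log^5(p/b).
\]
\end{theorem}

Up to logarithms, this improves on $k/b^2$ by a factor of at least $k^{1/3}$ throughout the range. The same arguments give the rate for one coefficient when there is no sparsity.

\begin{cor}\label{cor}
Let $B\ge B_0$, $p=k\ge C$ and $n\ge Ck\log^4(en)$. Let $e^*$ be the minimax error for estimating $\beta_1^*$ with confidence $0.9$ under Assumptions \ref{a1} and \ref{a2}. Then
\[
c\left(\frac{k^{1/4}}{\sqrt n}+\frac{(k/n)^{3/4}}{\sqrt{\log k}}\right)\le e^*\le C\left(\frac{k^{1/4}}{\sqrt n}+(k/n)^{3/4}\sqrt{\log n}\right).
\]
\end{cor}

The first term is the detection radius of linear regression \cite{ITV}. The exponent $3/4$ is known from the Bahadur remainder of empirical quantile estimators \cite{Bah,HS}. Here it limits every estimator.

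\subsection{An approximate symmetry}

Fix a point $\beta_0$ near $\beta^*$ and define the increment map
\[
D(z)=\nabla\cL(\beta_0+z)-\nabla\cL(\beta_0).
\]
The vector $h=\beta^*-\beta_0$ solves $D(h)=-\nabla\cL(\beta_0)$. The map $D$ can be learned accurately, since only observations near the kink of the loss contribute to it. The main error is in the right-hand side, which is a mean. Thus a coordinate of $h$ is roughly a Lipschitz functional of a noisy mean. In general, such a functional is as hard to estimate as the mean itself \cite{Nem}. The next theorem provides the structure that lets us do better.

\begin{theorem}\label{thm:sym}
Let Assumption \ref{a1} hold with $\Sigma=I$. For every $\beta_0$ and all $R,\delta>0$, there are a subspace $V$ with $\dim V\le1+CR^2/\delta^2$ and a map $\tilde D$ such that, for $\|z\|\le R$,
\[
\|\tilde D(z)-D(z)\|\le\delta\qquad\text{and}\qquad\tilde D(Qz)=Q\tilde D(z)
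\]
for every orthogonal matrix $Q$ which fixes $V$ pointwise.
\end{theorem}

The proof, in Appendix \ref{app:sym}, uses the energy increment argument of weak regularity lemmas \cite{FK,TTV}, in a Hilbert space weighted towards the kink.

\subsection{Estimating a few coefficients}

By Theorem \ref{thm:sym}, the projection of $h$ on $V$ is nearly determined by two things: the projection of $\nabla\cL(\beta_0)$ on $V$, and the \emph{length} of its projection on $V^\perp$. Both are much easier to estimate than the gradient itself.

\begin{theorem}\label{thm:few}
Let Assumptions \ref{a1} and \ref{a2} hold in dimension $d$. Let $J\subset\{1,\dots,d\}$, $t\ge|J|\ge1$ and $n\ge C(d+t)\log^4(en)$. There is an estimator $\hat\beta$ such that, with probability at least $1-Ce^{-t}$,
\[
\|\hat\beta_J-\beta_J^*\|\le C\delta,\qquad\delta:=\frac{((d+t)t)^{1/4}}{\sqrt n}+\left(\frac{d+t}{n}\right)^{3/4}\sqrt{\log n}.
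\]
\end{theorem}

The estimator is built in Appendix \ref{app:few}. It does not run in polynomial time.

\subsection{Hard instances}\label{sec:inst}

One family of laws gives all our lower bounds. Let $x\sim N(0,I_p)$ and $v_0=(e_2+\dots+e_k)/\sqrt{k-1}$. Let $E$ be the orthogonal complement of $v_0$ in the span of $e_2,\dots,e_k$. Put $x_0=\ip x{v_0}$ and let $w$ be the projection of $x$ on $E$. For $\theta\in E$, define
\[
g=\ip w\theta,\qquad\xi=2g+\varepsilon,
\]
where $\varepsilon$, and $\varepsilon'$ below, are independent standard normals. The label is \emph{informative} with probability $c_0$ and \emph{free} otherwise:
\begin{center}
\begin{tabular}{lccc}
\hline
 & informative label & free label & margin $s$\\
\hline
hinge & $\sign(2x_0+\xi)$ & uniform on $\{-1,1\}$ & $1-x_0$\\
quantile & $x_0+\xi-\Phi^{-1}(\tau)$ & $x_0+\varepsilon'-\Phi^{-1}(\tau)$ & $y-x_0$\\
\hline
\end{tabular}
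\end{center}
We take $c_0=1/2$ for the quantile loss. For the hinge loss, $c_0\in(0,0.7)$ is a numerical constant fixed in Appendix \ref{app:inst}. Let $q_\theta(y\mid x)$ be the resulting conditional density. It does not involve the first feature $x_1$.

A \emph{profile of slope $a$} is a smooth function $\Omega(s,g)$ which vanishes for $|s|\ge1$ and satisfies $|\partial_s\Omega|\le a$. Let $P_{\theta,\Omega}$ be the law with conditional density
\begin{equation}\label{eq:pert}
q_\theta(y\mid x)+\sin(x_1)\,\pi_\theta,\qquad
\pi_\theta=\begin{cases}y\,\partial_s\Omega(s,g)/\varphi(x_0)&\text{(hinge)},\\ \partial_s\Omega(s,g)&\text{(quantile)}.\end{cases}
\end{equation}
These laws do not follow a linear model, and the framework does not ask them to.

\begin{lemma}\label{lem:inst}
There are constants $a_0,\kappa,B_0>0$, depending only on the loss, such that the following holds for $\|\theta\|\le c$ and $a\le a_0$. Formula \eqref{eq:pert} can be realized by changing only the law of the free label. The law $P_{\theta,\Omega}$ satisfies Assumptions \ref{a1} and \ref{a2} with $B=B_0$, and $\kappa I\preceq\nabla^2\cL\preceq\kappa^{-1}I$ within distance $1/4$ of $\beta^*$. Moreover $S^*\subset\{1,\dots,k\}$ and
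\[
\|\beta^*-\lambda(v_0+\theta)\|\le|\Delta|/\kappa,\qquad|\beta_1^*|\ge\kappa|\Delta|,
\]
where $\lambda=1+O(\|\theta\|^2)$ and $\Delta=e^{-1/2}\,\E\,\Omega(g,g)+O(a\|\theta\|^2)$.
\end{lemma}

The first feature is thus in the support if and only if $\Delta\ne0$. Fix a smooth function $\chi$ which is positive on $(-1,1)$, vanishes elsewhere, and satisfies $|\chi|+|\chi'|\le1/2$. For $0<r\le c$ and $T\ge1$, we use two profiles, of slopes $a_0$ and $a$:
\[
\Omega_1(s,g)=a_0r\,(s/r)^2\chi(s/r),\qquad
\Omega_2(s,g)=\frac{ar}{T}\,\chi(s/r)\cos\frac{T(s-g)}{r}.
\]
Lemma \ref{lem:inst} gives
\begin{equation}\label{eq:Delta}
\begin{aligned}
&\Delta=0&&\text{under $P_{0,\Omega_1}$ and $P_{\theta,0}$},\\
&\Delta\asymp r&&\text{under $P_{\theta,\Omega_1}$, if $\|\theta\|=r$},\\
&\Delta\asymp ar/T&&\text{under $P_{\theta,\Omega_2}$, if $\|\theta\|\le2r$ and $rT\le c$}.
\end{aligned}
\end{equation}
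The first profile turns $\beta_1^*$ into a multiple of $\|\theta\|$. The second is a wave whose phase is unknown to anyone who does not know $\theta$.

\begin{theorem}\label{thm:tv}
Let $k\ge C$ and let $\theta$ be uniform on the sphere of radius $r$ in $E$.
\begin{enumerate}
\item[(i)] If $nr^2\le c\sqrt k$ and $nr^4\le c$, then $\mathrm{TV}(\E_\theta P_{\theta,\Omega_1}^{\otimes n},\,P_{0,\Omega_1}^{\otimes n})\le1/2$.
\item[(ii)] Let $T=2\sqrt{\log k}$ and $a=\sqrt r$. If $rT\le c$ and $nr^2\le ck$, then $\mathrm{TV}(\E_\theta P_{\theta,\Omega_2}^{\otimes n},\,\E_\theta P_{\theta,0}^{\otimes n})\le1/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:tv}. Part (i) reduces to the second moment argument of \cite{ITV}. Part (ii) compares two mixtures, and uses the overlap between two draws from the posterior of $\theta$.

\subsection{Deriving Theorem \ref{thm:main} and Corollary \ref{cor}}

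The lower bounds follow from \eqref{eq:Delta} and Theorem \ref{thm:tv}. For the upper bound we compare candidate supports in pairs, as in the testing approach of Le Cam and Birg\'e \cite{Bir}. At most $p^j$ candidates differ from $S^*$ in $j$ places, and Theorem \ref{thm:few} with $t=2j\log p$ rejects them all. Appendix \ref{app:main} gives the details.

\section{Slope and the limits of tractable selection}\label{sec:poly}

\subsection{Thresholding the Slope estimator}

Let $|\beta|_S=\sum_j\lambda_j|\beta|_{(j)}$, where $\lambda_j=\sqrt{\log(2pe/j)}$ and $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$. The Slope estimator $\hat\beta$ minimizes $\cL_n(\beta)+\eta|\beta|_S$. For our losses this is a linear program of polynomial size.

\begin{theorem}\label{thm:slope}
Let $\eta=C/\sqrt n$ and $b\le1/B$. The selector $\{j:|\hat\beta_j|\ge b/2\}$ succeeds when $n\ge Ck\log(ep/k)/b^2$.
\end{theorem}

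This is the L2 bound of \cite{ACL,Ded,Ded2} followed by thresholding, and it is not new. Appendix \ref{app:slope} gives a short proof under our assumptions.

\subsection{Continuous learning with errors}

In the CLWE problem of dimension $m$, one receives pairs $(u_i,\alpha_i)$ with independent $u_i\sim N(0,I_m)$. In the \emph{null} case, the $\alpha_i$ are independent and uniform modulo $2\pi$. In the \emph{planted} case,
\[
\alpha_i=6\sqrt m\,\ip{u_i}{v}+\zeta_i\pmod{2\pi},
\]
where $v$ is a hidden uniform unit vector and the $\zeta_i$ are independent standard normals.

\begin{asu}\label{a4}
No randomized algorithm running in time polynomial in $m$ identifies each of the two cases with probability at least $2/3$ for all large $m$.
\end{asu}

Bruna, Regev, Song and Tang \cite{BRST} parametrize the problem by a frequency $\gamma$ and a noise level $\beta$. They prove that if $\gamma\ge2\sqrt m$, $\beta\in(0,1)$ and $\gamma/\beta$ is polynomially bounded, then an efficient distinguisher yields efficient quantum algorithms approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Our parameters are $\gamma=6\sqrt{m/2\pi}$ and $\beta=1/\sqrt{2\pi}$, which meet these conditions. As usual for this problem, we let algorithms handle real numbers.

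\subsection{Computational lower bound}

Our second main result says that Theorem \ref{thm:slope} cannot be improved by any power of $k$.

\begin{theorem}\label{thm:hard}
Let $B\ge B_0$ and $\epsilon\in(0,1)$. Let $p=p(k)\ge k$ and $b=b(k)\le c/\sqrt k$ be efficiently computable, with $p$ and $1/b$ polynomially bounded. Under Assumption \ref{a4}, no polynomial-time selector succeeds for all large $k$ with $n\le k^{1-\epsilon}/b^2$ samples.
\end{theorem}

The proof, in Appendix \ref{app:hard}, uses the wave $\Omega_2$ with constant slope, and takes its phase from CLWE. The obstacle is that the labels must also depend linearly on $\theta$, and CLWE samples give no such information. We generate this linear part first, and then hide the CLWE secret in the posterior uncertainty about $\theta$. Decomposing a Gaussian in this way is a known device in lattice cryptography \cite{BD}.

\appendix

\section{Useful properties of the design}

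\subsection{Preliminary results}

Under Assumption \ref{a1}, $x$ is a sub-Gaussian vector with constant $C$, and so is its product with any variable bounded by $1$. Let $\bar X$ be the centered average of $n$ independent copies of such a vector, and let $\Pi$ be an orthogonal projection of rank $m$. We use the standard bounds
\begin{equation}\label{eq:sg}
\E e^{cn\|\Pi\bar X\|^2}\le2^m,\qquad\mathbb P\left(\|\Pi\bar X\|>C\sqrt{(m+t)/n}\right)\le e^{-t}.
\end{equation}
For a norm $N$ with dual $N_*$, let
\[
Z_N(A)=\sup_{N(z)\le A}\left|(\cL_n-\cL)(\beta^*+z)-(\cL_n-\cL)(\beta^*)\right|.
\]
Symmetrization and contraction \cite[Theorem 4.12]{LT} give, for convex increasing $F$ and independent random signs $\sigma_i$,
\begin{equation}\label{eq:contr}
\E F(Z_N(A))\le\E F\Big(4A\,N_*\Big(\frac1n\sum_i\sigma_ix_i\Big)\Big).
\end{equation}

\subsection{The mass near the kink}

Fix $\beta_0\in\R^d$ and $R>0$. Let $\mu=N(0,I)\otimes\nu$ and
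\[
\omega=\left(1+\frac{|y-\ip x{\beta_0}|}{R}\right)^{-2},\qquad I_z=\1\{y\le\ip x{\beta_0+z}\}-\1\{y\le\ip x{\beta_0}\}.
\]
For both losses, $D(z)=\E[I_z\,x]$.

\begin{lemma}\label{lem:slab}
For every unit vector $u$ and $\|z\|\le R$,
\[
\int\omega\,d\mu\le CR,\qquad\int(1+|\ip ux|)^3\,|I_z|\,\omega^{-1}d\mu\le CR.
\]
\end{lemma}

\begin{proof}
We first show that, for all $s>0$,
\begin{equation}\label{eq:slab}
\int(1+|\ip ux|)^8\,\1\{|y-\ip x{\beta_0}|\le s\}\,d\mu\le Cs.
\end{equation}
For the Lebesgue measure, integrate in $y$. For the counting measure, the cases $s\ge1/2$ and $\beta_0=0$ are immediate. Otherwise let $Z=\ip x{\beta_0}/\|\beta_0\|$, so that $\E[(1+|\ip ux|)^8\mid Z]\le C(1+|Z|)^8$. For each $y$, the indicator confines $Z$ to an interval of length $2s/\|\beta_0\|$, on which $1/\|\beta_0\|\le2|Z|$. The integral is thus at most $Cs\sup_\zeta|\zeta|(1+|\zeta|)^8\varphi(\zeta)$, which proves \eqref{eq:slab}.

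Integrating \eqref{eq:slab} over the level sets of $\omega$ gives
\[
\int(1+|\ip ux|)^8\omega\,d\mu\le C\int_0^\infty(1+s/R)^{-2}ds=CR.
\]
This contains the first claim. Where $I_z\ne0$ we have $|y-\ip x{\beta_0}|\le R|\ip vx|$, with $v=z/\|z\|$. Hence $|I_z|\omega^{-1}\le(1+|\ip vx|)^4\omega$, and the second claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{A uniform bound for the increments}

\begin{lemma}\label{lem:incr}
Let Assumption \ref{a1} hold in dimension $d$, and let $n\ge3$, $t\ge1$ and $\ell=(d+t)\log(n)/n$. Let $D_n$ be the empirical version of $D$. With probability at least $1-Ce^{-t}$,
\[
\sup_{\|z\|\le R}\|D_n(z)-D(z)\|\le C\left(\sqrt{R\ell}+\ell\sqrt{\log n}\right).
\]
\end{lemma}

\begin{proof}
Intersections of at most three halfspaces of $\R^{d+1}$ form a class of VC dimension $O(d)$. By the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, with probability at least $1-Ce^{-t}$, every set $A$ in this class satisfies
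\begin{equation}\label{eq:vc}
|P_n(A)-P(A)|\le C\left(\sqrt{\ell P(A)}+\ell\right).
\end{equation}
Choose $M=C\sqrt{\log n}$ so that $P(|\ip ux|>M)$ and $\E(|\ip ux|-M)_+$ are at most $1/n$ for every unit $u$.

The variable $\ip ux$ clipped to $[-M,M]$ equals $\int_0^M(\1\{\ip ux>s\}-\1\{\ip ux<-s\})ds$. Also, $I_z$ is a difference of two indicators of intersections of two halfspaces. By \eqref{eq:vc}, the clipped part of $\ip u{D_n(z)-D(z)}$ is at most
\[
C\ell M+C\sqrt\ell\int_0^\infty P(|\ip ux|>s,\ I_z\ne0)^{1/2}ds.
\]
By Cauchy--Schwarz with the weight $(1+s)^2$, the integral is at most $(\E[(1+|\ip ux|)^3|I_z|])^{1/2}$. This is at most $C\sqrt R$, by Lemma \ref{lem:slab} applied to $\Sigma^{-1/2}x$.

It remains to bound the empirical mean of $(|\ip ux|-M)_+$. By \eqref{eq:vc}, for every $u$ at most $j=\lceil Cn\ell\rceil$ observations have $|\ip u{x_i}|>M$. So this mean is at most $n^{-1}\max\|\sum_{i\in K}\pm x_i\|$, where the maximum is over the signs and over $|K|\le j$. There are at most $(2n+1)^j$ choices. Since $\|\E x\|\le C$, a union bound in \eqref{eq:sg} bounds the maximum by $Cj\sqrt{\log n}$, with probability at least $1-e^{-t}$.
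\end{proof}

\section{Proof of Theorem \ref{thm:sym}}\label{app:sym}

\begin{proof}
Let $q\le B^2$ be the density of $P$ with respect to $\mu$. We work in the Hilbert space $\mathcal H=L^2(\omega\,d\mu)$. For $\|u\|=1$ and $\|z\|\le R$, let $\psi_{u,z}=\ip ux I_z/\omega$. By Lemma \ref{lem:slab},
\[
\|q\|_{\mathcal H}^2\le CR,\qquad\|\psi_{u,z}\|_{\mathcal H}^2\le CR,\qquad\ip q{\psi_{u,z}}_{\mathcal H}=\ip u{D(z)}.
\]
Set $q_0=0$. As long as some pair $(u,z)$ satisfies $\ip{q-q_j}{\psi_{u,z}}_{\mathcal H}>\delta$, call it $(u_{j+1},z_{j+1})$. Let $q_{j+1}$ be the projection of $q$ on the span of the functions $\psi_{u_i,z_i}$, $i\le j+1$. Each step lowers $\|q-q_j\|_{\mathcal H}^2$ by at least $\delta^2/(CR)$. The process therefore stops after $m\le CR^2/\delta^2$ steps. Define
\[
V=\mathrm{span}(\beta_0,u_1,z_1,\dots,u_m,z_m),\qquad\tilde D(z)=\int q_m\,I_z\,x\,d\mu.
\]
Since $\ip u{\tilde D(z)}=\ip{q_m}{\psi_{u,z}}_{\mathcal H}$, the stopping rule gives $\|\tilde D(z)-D(z)\|\le\delta$. If $Q$ is orthogonal and fixes $V$ pointwise, then $q_m(Qx,y)=q_m(x,y)$ and $I_{Qz}(Qx,y)=I_z(x,y)$. The substitution $x\mapsto Qx$ preserves $\mu$, so $\tilde D(Qz)=Q\tilde D(z)$.
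\end{proof}

\section{Proof of Theorem \ref{thm:few}}\label{app:few}

\begin{proof}
Split the sample into four blocks of size $\lfloor n/4\rfloor$. Each step is analyzed conditionally on the earlier blocks. If a choice below is impossible, the estimator returns $0$. All choices can be made measurably, from countable dense families, at the price of larger constants.

\paragraph{Step 1: a pilot.} Let $\beta_0$ minimize the empirical loss on the first block, and let $r=C_1\sqrt{(d+t)/n}$. Apply \eqref{eq:contr} to the Euclidean norm with $F(s)=\exp(cns^2/r^2)$, and use \eqref{eq:sg}. This gives $Z_{\|\cdot\|}(r)\le Cr\sqrt{(d+t)/n}$ with probability at least $1-e^{-t}$. For $C_1$ large, the bound is less than $r^2/B$. The condition on $n$ makes $r$ as small a constant as we need. By Assumption \ref{a2}, the empirical loss is then larger on the sphere of radius $r$ about $\beta^*$ than at its center. By convexity, $h=\beta^*-\beta_0$ satisfies $\|h\|\le r$.

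\paragraph{Step 2: a symmetric surrogate.} Compute $D_n$ on the second block. Lemma \ref{lem:incr} and the condition on $n$ give $\|D_n-D\|\le C\delta$ on the ball of radius $Br$. Choose a law $P'$ satisfying Assumption \ref{a1}, with some matrix $\Sigma'$, whose increment map $D'$ at $\beta_0$ is within $C\delta$ of $D_n$ on this ball. The true law qualifies. Then $\|D'-D\|\le2C\delta$ on the ball. We do not need $\Sigma'$ to be close to $\Sigma$.

Change coordinates by $x\mapsto\Sigma'^{-1/2}x$ and $\beta\mapsto\Sigma'^{1/2}\beta$, and keep the same notation. Norms change by a factor of at most $\sqrt B$. The new ball of radius $R=\sqrt B\,r$ contains $h$ and lies in the old ball of radius $Br$. The original coefficients indexed by $J$ become linear forms, represented by the vectors $\Sigma'^{-1/2}e_j$.

Apply Theorem \ref{thm:sym} to the known law $P'$, and add these $|J|$ vectors to $V$. Enlarging $V$ preserves the symmetry. We obtain a known map $\tilde D$ with
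\begin{equation}\label{eq:sur}
\sup_{\|z\|\le R}\|\tilde D(z)-D(z)\|\le C\delta,\qquad\dim V\le1+t+CR^2/\delta^2\le C\sqrt{(d+t)t}.
\end{equation}
The last inequality uses $\delta^2\ge\sqrt{(d+t)t}/n$ and $t\ge1$.

\paragraph{Step 3: the invariants.} Let $\Pi$ and $\Pi^\perp$ be the projections on $V$ and $V^\perp$, and let $\Psi(v)=(\Pi v,\|\Pi^\perp v\|)$. Then
\begin{equation}\label{eq:orbit}
\|\Psi(v)-\Psi(v')\|=\min_Q\|Qv-v'\|,
\end{equation}
where $Q$ ranges over the orthogonal matrices fixing $V$ pointwise. Since $\nabla\cL(\beta^*)=0$, the vector $G=-\nabla\cL(\beta_0)$ equals $D(h)$. Let $G_3$ and $G_4$ be the averages of $-\partial f(\ip x{\beta_0};y)x$ over the last two blocks. Set
\[
\hat N=\ip{\Pi^\perp G_3}{\Pi^\perp G_4}_+^{1/2},\qquad\hat\Psi=(\Pi G_3,\hat N),\qquad N=\|\Pi^\perp G\|.
\]
We apply \eqref{eq:sg}, conditioning on $G_3$ to treat the product of the two errors. With probability at least $1-Ce^{-t}$,
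\[
\|\Pi(G_3-G)\|\le C\sqrt{\frac{\dim V+t}{n}}\le C\delta,\qquad
|\hat N^2-N^2|\le CN\sqrt{\frac tn}+C\frac{\sqrt{(d+t)t}}{n}.
\]
The second bound is at most $C(N\delta+\delta^2)$. Dividing by $\hat N+N\ge\max(N,|\hat N-N|)$ gives $|\hat N-N|\le C\delta$. Thus $\|\hat\Psi-\Psi(G)\|\le C\delta$.

\paragraph{Step 4: solving up to a rotation.} Choose $\hat z$ with $\|\hat z\|\le R$ and $\|\Psi(\tilde D(\hat z))-\hat\Psi\|\le C\delta$. By \eqref{eq:sur} and Step 3, the point $h$ qualifies. By \eqref{eq:orbit}, some $Q$ fixing $V$ pointwise satisfies $\|Q\tilde D(\hat z)-G\|\le C\delta$. Since $Q\tilde D(\hat z)=\tilde D(Q\hat z)$, we get
\[
\|\nabla\cL(\beta_0+Q\hat z)\|=\|D(Q\hat z)-G\|\le C\delta.
\]
Let $z=Q\hat z-h$. Since $\|z\|\le2R$ is small, growth and convexity give
\[
c\|z\|^2\le\cL(\beta^*+z)-\cL(\beta^*)\le\ip{\nabla\cL(\beta^*+z)}z\le C\delta\|z\|.
\]
Hence $\|z\|\le C\delta$. The matrix $Q$ is unknown, but $\Pi Q\hat z=\Pi\hat z$, so $\|\Pi(\hat z-h)\|\le C\delta$. We return $\beta_0+\hat z$, expressed in the original coordinates. The claim follows because $V$ contains the linear forms indexed by $J$.
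\end{proof}

\section{Proof of Lemma \ref{lem:inst}}\label{app:inst}

\begin{proof}
\textbf{Step 1: validity and curvature.} The function $\pi_\theta$ integrates to zero in $y$ and vanishes unless $|s|\le1$. On that set $|\pi_\theta|\le Ca$, and the free label contributes at least $c$ to $q_\theta$. For $a_0$ small, $|\pi_\theta|$ is at most half of this contribution, so the perturbation can be absorbed in the law of the free label.

Let $q$ be the density \eqref{eq:pert}. For the quantile loss,
\[
\nabla^2\cL(\beta)=\E[xx^Tq(\ip x\beta\mid x)],\qquad\tfrac14\varphi(y-x_0+\Phi^{-1}(\tau))\le q\le1.
\]
For the hinge loss,
\[
\nabla^2\cL(\beta)=\frac{\varphi(1/\|\beta\|)}{\|\beta\|}\sum_{y=\pm1}\E[xx^Tq(y\mid x)\mid\ip x\beta=y],\qquad\frac{1-c_0}4\le q\le1.
\]
In both cases $\kappa I\preceq\nabla^2\cL(\beta)\preceq\kappa^{-1}I$ for $\|\beta-v_0\|\le1/2$, with $\kappa$ depending only on the loss.

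\paragraph{Step 2: the unperturbed minimizer.} Let $\Omega=0$. For the quantile loss, the conditional mean of $\partial f(x_0+g;y)$ given $x$ is
\[
\tfrac12\Phi(\Phi^{-1}(\tau)-g)+\tfrac12\Phi(\Phi^{-1}(\tau)+g)-\tau.
\]
This is even in $x$, so the gradient vanishes at $v_0+\theta$. We set $\lambda=1$.

For the hinge loss, any law of the labels satisfies, for $|t|\ne1$,
\begin{equation}\label{eq:hinge}
\E[\partial f(t;y)\mid x]=\tfrac12\sign(t)\1\{|t|>1\}-\tfrac12\E[y\mid x]\,(1+\1\{|t|<1\}).
\end{equation}
Here $\E[y\mid x]=c_0M(x_0+g)$, with $M(u)=2\Phi(2u)-1$. Let $\sigma=(1+\|\theta\|^2)^{1/2}$ and $Z\sim N(0,1)$. For $\ell>0$, the gradient at $\ell(v_0+\theta)/\sigma$ equals $F(\ell,\sigma)(v_0+\theta)/(2\sigma)$, where
\[
F(\ell,\sigma)=\E[|Z|\1\{\ell|Z|>1\}]-c_0\,\E[ZM(\sigma Z)(1+\1\{\ell|Z|<1\})].
\]
Define $c_0$ by $F(1,1)=0$. We have $\E[|Z|\1\{|Z|>1\}]=2\varphi(1)<0.49$ and $\E[ZM(Z)]=4/\sqrt{10\pi}>0.7$, so $c_0\in(0,0.7)$. The function $F$ is smooth and $\partial_\ell F>0$. By the implicit function theorem, the gradient vanishes at $\lambda(v_0+\theta)$ for some $\lambda=1+O(\|\theta\|^2)$.

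\paragraph{Step 3: the perturbation.} Let $\beta_\theta=\lambda(v_0+\theta)$. Neither $\pi_\theta$ nor $\ip x{\beta_\theta}$ involves $x_1$. Since $\E\sin x_1=0$ and $\E[x_1\sin x_1]=e^{-1/2}$, under $P_{\theta,\Omega}$ we have $\nabla\cL(\beta_\theta)=\Delta e_1$ for a scalar $\Delta$. For the quantile loss,
\[
e^{1/2}\Delta=\E\int\partial_s\Omega(s,g)(\1\{s\le g\}-\tau)\,ds=\E\,\Omega(g,g).
\]
For the hinge loss, \eqref{eq:hinge} gives
\begin{align*}
e^{1/2}\Delta&=-\E\int\partial_s\Omega(s,g)\,(1+\1\{|1-s+g|<1/\lambda\})\,ds\\
&=\E\,\Omega(g+1-1/\lambda,g)-\E\,\Omega(g+1+1/\lambda,g).
\end{align*}
The first term is $\E\,\Omega(g,g)+O(a\|\theta\|^2)$. In the second, $|\Omega|\le a$ and the integrand vanishes unless $g<-1/\lambda$. That event has probability $O(\|\theta\|^2)$.

\paragraph{Step 4: the perturbed minimizer.} We have $|\Delta|\le Ca_0$. Decrease $a_0$ and $c$ so that $\|\beta_\theta-v_0\|\le1/8$ and $|\Delta|/\kappa\le1/8$. By Step 1 and convexity, $\cL$ has a unique minimizer $\beta^*$, within $|\Delta|/\kappa$ of $\beta_\theta$. Assumption \ref{a2} then holds with $B_0=\max(4,2/\kappa)$. Let $H$ be the average of the Hessian between $\beta_\theta$ and $\beta^*$. Then $\beta^*-\beta_\theta=-\Delta H^{-1}e_1$, so $|\beta_1^*|=|\Delta|(H^{-1})_{11}\ge\kappa|\Delta|$. Finally, $\cL$ is even in $\beta_j$ for $j>k$, so $\beta_j^*=0$.
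\end{proof}

\section{Proof of Theorem \ref{thm:tv}}\label{app:tv}

Let $d=\dim E=k-2$. For $\theta,\theta'$ on the sphere, write $\varrho=\ip\theta{\theta'}/r^2$ and $g'=\ip w{\theta'}$.

\begin{proof}[Proof of (i)]
The profile $\Omega_1$ does not depend on $g$. An observation is therefore obtained from $(w,\xi)$ by a Markov kernel which does not depend on $\theta$, and it suffices to compare the laws of $(w_i,\xi_i)_{i\le n}$. For one pair, the likelihood ratio against $\theta=0$ is $\exp(2g\xi-2g^2)$. Under $\theta=0$, the product of the ratios for $\theta$ and $\theta'$ has mean
\begin{equation}\label{eq:chi}
\E e^{4gg'}=\left((1-4r^2\varrho)^2-16r^4\right)^{-1/2}\le\exp(4r^2\varrho+Cr^4).
\end{equation}
For independent uniform $\theta,\theta'$ we have $\E e^{t\varrho}\le e^{t^2/(2d)}$. The chi-square divergence of the mixture is thus at most $\exp(8n^2r^4/d+Cnr^4)-1$. This is at most $1$ for $c$ small, which gives the claim.
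\end{proof}

\begin{proof}[Proof of (ii)]
Let $Q_1$ and $Q_0$ be the mixtures with profiles $\Omega_2$ and $0$.

\paragraph{Step 1: predicting one sign.} Write the $i$th observation as $(\sigma_i,O_i)$, where $\sigma_i=\sign(x_{i1})$ and $O_i$ contains everything else, including $|x_{i1}|$. The perturbation is odd in $x_1$. So $O=(O_i)_{i\le n}$ has the same law under $Q_1$ and $Q_0$. Under $Q_0$, the signs are uniform and independent of $O$. A sign with mean $m$ has Kullback--Leibler divergence at most $m^2$ from the uniform law. The chain rule, Jensen's inequality and exchangeability give
\[
\mathrm{KL}(Q_1\|Q_0)\le\sum_i\E\big(\E[\sigma_i\mid O,\sigma_{<i}]\big)^2\le n\,\E\big(\E[\sigma_n\mid O,\sigma_{<n}]\big)^2,
\]
with expectations under $Q_1$. Let $\Gamma$ be the posterior of $\theta$ given the first $n-1$ observations. Given those observations, $O_n$ has density $\int q_\theta\,d\Gamma$, and
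\[
\E[\sigma_n\mid O,\sigma_{<n}]=\sin|x_{n1}|\ \frac{\int\pi_\theta\,d\Gamma}{\int q_\theta\,d\Gamma}.
\]
The numerator vanishes unless $|s|\le1$, and there every $q_\theta$ is at least $c$. Therefore
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q_1\|Q_0)\le Cn\,\E\int\pi_\theta\pi_{\theta'}\,d\mu,
\end{equation}
where $\theta,\theta'$ are conditionally independent draws from $\Gamma$.

\paragraph{Step 2: different waves are almost orthogonal.} For fixed $s$ we can write
\[
\partial_s\Omega_2(s,g)=A_1(s)\cos(Tg/r)+A_2(s)\sin(Tg/r),\qquad A_1^2+A_2^2\le a^2\1\{|s|\le r\}.
\]
The variables $g/r$ and $g'/r$ are standard normals with correlation $\varrho$. The product of the cosines has mean $e^{-T^2}\cosh(T^2\varrho)$. The product of the sines has mean $e^{-T^2}\sinh(T^2\varrho)$. The mixed products have mean zero. Integrating over $s$ and using $a^2=r$ gives
\begin{equation}\label{eq:orth}
\left|\int\pi_\theta\pi_{\theta'}\,d\mu\right|\le Cr^2e^{-T^2(1-|\varrho|)}.
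\end{equation}

\paragraph{Step 3: the overlap.} The pair $(\theta,\theta')$ has the same law as the true parameter together with one posterior draw. Consider a reference experiment in which the data come from $P_{0,0}$, independently of $\theta$, and $\theta'$ is drawn from the data by the same rule. There $\theta$ is uniform and independent of $\theta'$, so $|\varrho|>1/2$ has probability at most $2e^{-d/8}$.

By \eqref{eq:chi}, data processing, and \eqref{eq:orth} with $\theta'=\theta$, the chi-square divergence of $P_{\theta,\Omega_2}$ from $P_{0,0}$ is at most $Cr^2$. The likelihood ratio of the actual experiment to the reference one thus has second moment at most $e^{Cnr^2}$. This is at most $e^{d/16}$ for $c$ small. By Cauchy--Schwarz, $\mathbb P(|\varrho|>1/2)\le2e^{-d/32}$ in the actual experiment. Combining this with \eqref{eq:kl} and \eqref{eq:orth},
\[
\mathrm{KL}(Q_1\|Q_0)\le Cnr^2\left(e^{-T^2/2}+e^{-d/32}\right)\le Ck\left(k^{-2}+e^{-d/32}\right).
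\]
Pinsker's inequality concludes the proof for $k$ large.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Upper bound.} Take two distinct sets $S,S'$ of size at most $k$. Let $J$ be their symmetric difference and $j=|J|$. Run the estimator of Theorem \ref{thm:few} on the features in $S\cup S'$, with $t=2j\log p$. An index $i\in J$ votes for the set which contains it if $|\hat\beta_i|\ge b/2$, and for the other set otherwise. A set wins the comparison if it has more than $j/2$ votes. We output the set which wins all its comparisons, if there is one.

Suppose $S=S^*$. The law of $(x_{S\cup S'},y)$ satisfies Assumptions \ref{a1} and \ref{a2}, with minimizer $\beta^*_{S\cup S'}$. Each wrong vote requires an error of at least $b/2$ in one coordinate. Also $d+t\le6k\log p$. On the event of Theorem \ref{thm:few}, the fraction of wrong votes is therefore at most
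\[
\frac{C\delta^2}{jb^2}\le\frac C{b^2}\left(\frac{\sqrt k\log p}{n}+\left(\frac{k\log p}{n}\right)^{3/2}\log n\right).
\]
At the sample size in the statement, $\log n=O(\log(p/b))$. With the leading constant large enough, this fraction is less than $1/2$ and the condition on $n$ in Theorem \ref{thm:few} holds. So $S^*$ wins all its comparisons, except with probability at most $\sum_{j\ge1}p^j\cdot Cp^{-2j}\le0.1$. No other set can then win all of its own.

\paragraph{Lower bound.} By Lemma \ref{lem:inst}, if $\|\theta\|\le c$, $\|\theta\|_\infty\le1/(4\sqrt k)$ and $|\Delta|\le\kappa/(4\sqrt k)$, then $\beta_j^*\ge1/(4\sqrt k)\ge b$ for $2\le j\le k$. In that case $P_{\theta,\Omega}$ belongs to $\cP(p,k,b)$ if $\Delta=0$ or $|\Delta|\ge b/\kappa$, and
\begin{equation}\label{eq:supp}
S^*=\{2,\dots,k\}\ \text{ if }\Delta=0,\qquad S^*=\{1,\dots,k\}\ \text{ if }|\Delta|\ge b/\kappa.
\end{equation}
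If the law of $\theta$ is rotation invariant in $E$, then $\|\theta\|_\infty\le C\|\theta\|\sqrt{\log(k)/k}$ with probability $1-o(1)$ as $k\to\infty$. The conditions on $\theta$ therefore hold with probability $1-o(1)$ whenever $\|\theta\|\sqrt{\log k}\to0$. For such priors, a successful selector distinguishes the two cases of \eqref{eq:supp} with both errors at most $0.1+o(1)$. This forces a total variation distance of at least $0.8-o(1)$.

First take $\Omega_1$ with $r=C_2b$. By \eqref{eq:Delta}, we have $b/\kappa\le|\Delta|\le Cb$ for $C_2$ large, and $Cb\le\kappa/(4\sqrt k)$ for $c$ small. The conditions of Theorem \ref{thm:tv}(i) hold when $n\le c\sqrt k/b^2$. No selector succeeds at such a sample size.

Next take $\Omega_2$ with $T=2\sqrt{\log k}$, $a=\sqrt r$ and $r=(C_2Tb)^{2/3}$. Then $rT\to0$, and \eqref{eq:Delta} again gives $b/\kappa\le|\Delta|\le Cb$. The conditions of Theorem \ref{thm:tv}(ii) hold when $n\le ck/(b^{4/3}\log^{2/3}k)$. No selector succeeds there either.
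\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper bound is Theorem \ref{thm:few} with $J=\{1\}$ and $t$ a large constant. For the lower bound, apply Theorem \ref{thm:tv}(i) with $r=ck^{1/4}/\sqrt n$ and Theorem \ref{thm:tv}(ii) with $r=c\sqrt{k/n}$. In each pair of hypotheses, $\beta_1^*=0$ under one. Under the other, \eqref{eq:Delta} gives $|\beta_1^*|\ge cr$ for the first pair and $|\beta_1^*|\ge cr^{3/2}/T$ for the second.
\end{proof}

\section{Proof of Theorem \ref{thm:slope}}\label{app:slope}

\begin{proof}
Let $X=n^{-1/2}\sum_i\sigma_ix_i$ and $Y=p^{-1}\sum_je^{cX_j^2}$, so that $\E Y\le2$ by \eqref{eq:sg}. For every $j$ we have $c|X|_{(j)}^2\le\log(p/j)+\log Y$. The dual Slope norm of $X$ is at most $\max_j|X|_{(j)}/\lambda_j$, so its mean is at most $C$. Put
\[
\Lambda^2=\sum_{j\le k}\lambda_j^2\le Ck\log(ep/k),\qquad A=8B\eta\Lambda^2.
\]
By \eqref{eq:contr} and Markov's inequality, $Z_{|\cdot|_S}(A)\le\eta A/4$ with probability at least $0.9$.

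Since $\beta^*$ is $k$-sparse, $|\beta^*|_S-|\beta^*+z|_S\le2\Lambda\|z\|-|z|_S$ for all $z$ \cite[Lemma A.1]{BLT}. Let $z$ lie on the segment from $0$ to $\hat\beta-\beta^*$, with $|z|_S\le A$ and $\|z\|\le1/B$. By convexity, the penalized objective is no larger at $\beta^*+z$ than at $\beta^*$. Hence
\[
\frac{\|z\|^2}B+\eta|z|_S\le\frac{\eta A}4+2\eta\Lambda\|z\|\le\frac{\eta A}2+\frac{\|z\|^2}{2B}.
\]
This gives $|z|_S\le A/2$ and $\|z\|\le\sqrt8B\eta\Lambda<b/2$. By continuity, the whole segment satisfies these bounds. So $\|\hat\beta-\beta^*\|<b/2$, and thresholding returns $S^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\begin{proof}
Suppose such a selector exists. Given a CLWE instance of dimension $m$, set
\[
k=\lceil m^{2/\epsilon}\rceil,\quad d=k-2,\quad n=\lfloor k^{1-\epsilon}/b^2\rfloor,\quad T=12\sqrt m,\quad r=C_2Tb,\quad a=a_0.
\]
Then $n$ and $p$ are polynomial in $m$. Since $m\le k^{\epsilon/2}$ and $b\le c/\sqrt k$,
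\begin{equation}\label{eq:par}
rT=o(1),\qquad r\sqrt{\log k}=o(1),\qquad(n+d)r^2=o(d).
\end{equation}
We transform $n$ CLWE pairs into a sample. Its law will be within $o(1)$ in total variation of $\E_\theta P_{\theta,e^{-1/2}\Omega_2}^{\otimes n}$ in the planted case, and of $\E_\theta P_{\theta,0}^{\otimes n}$ in the null case, where $\theta\sim N(0,r^2I_E/d)$. In the null case, let $v$ be an independent uniform unit vector, used only in the analysis.

\paragraph{Step 1: embedding the secret.} Draw a uniform orthonormal frame of $m+1$ vectors in $E$. Let $U$ be the matrix of the first $m$ vectors and $v'$ the last one. Draw independent $w_i'\sim N(0,I_E)$ and set
\[
w_i=Uu_i+(I_E-UU^T)w_i'.
\]
Let $W$ have rows $w_i$. It is a standard Gaussian matrix, independent of $(U,v',v)$.

Draw $\rho$ independently, distributed as the norm of a $N(0,r^2I_E/(2d))$ vector. Abort if $\rho<r/2$, which has probability $o(1)$. Define
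\[
\theta_1=\frac r2\,Uv+\sqrt{\rho^2-r^2/4}\ v'.
\]
Given $\rho$, this vector is uniform on the sphere of radius $\rho$. Up to $o(1)$ in total variation, $\theta_1$ is therefore $N(0,r^2I_E/(2d))$ and independent of $W$. The reduction knows its second summand but not its first.

\paragraph{Step 2: the linear information.} Consider the Bayesian linear model
\begin{equation}\label{eq:bayes}
\theta\sim N(0,r^2I_E/d),\qquad\xi=2W\theta+\varepsilon,\qquad\varepsilon\sim N(0,I_n).
\end{equation}
In this model, the posterior of $\theta$ is $N(2KW^T\xi,K)$, with $K=(dr^{-2}I_E+4W^TW)^{-1}$. With probability $1-o(1)$ we have $\|W\|_{\mathrm{op}}^2\le C(n+d)$, and then \eqref{eq:par} gives $K\succeq r^2I_E/(2d)$. Abort if the latter fails. Otherwise draw
\[
\xi\sim N\left(0,\ I_n+\frac{4r^2}dWW^T\right),\qquad\theta_2\sim N\left(2KW^T\xi,\ K-\frac{r^2}{2d}I_E\right).
\]
The vector $\theta_1$ is independent of $(W,\xi,\theta_2)$. So $\theta=\theta_1+\theta_2$ has the posterior law given $(W,\xi)$. Thus $(\theta,W,\xi)$ follows \eqref{eq:bayes}, up to $o(1)$ in total variation.

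\paragraph{Step 3: the phases.} The reduction computes
\[
\alpha_i'=\alpha_i+\frac Tr\left\langle w_i,\ \theta_2+\sqrt{\rho^2-r^2/4}\ v'\right\rangle\pmod{2\pi}.
\]
Let $g_i=\ip{w_i}\theta$, and note that $(T/r)\ip{w_i}{(r/2)Uv}=6\sqrt m\ip{u_i}v$. In the planted case, $\alpha_i'=Tg_i/r+\zeta_i$ modulo $2\pi$, and the $\zeta_i$ are independent of $(\theta,W,\xi)$. In the null case, the $\alpha_i'$ are independent, uniform, and independent of $(\theta,W,\xi)$.

\paragraph{Step 4: the labels.} Complete each $w_i$ to a vector $x_i\sim N(0,I_p)$ with fresh Gaussians. With probability $c_0$, output the informative label, which is a function of $x_{i0}$ and $\xi_i$. Otherwise output a free label perturbed as in Lemma \ref{lem:inst}, using the profile
\[
s\mapsto\frac{a_0r}T\,\chi(s/r)\cos\left(\frac{Ts}r-\alpha_i'\right).
\]
This is an explicit one-dimensional law, which can be sampled by rejection. Its density is affine in the profile. Averaging over $\zeta_i$ turns the profile into $e^{-1/2}\Omega_2(s,g_i)$, and averaging over a uniform phase turns it into $0$. The sample therefore has the announced law in both cases.

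\paragraph{Step 5: conclusion.} With probability $1-o(1)$, we have $\|\theta\|\le2r$ and $\|\theta\|_\infty\le1/(4\sqrt k)$. In the null case, $\Delta=0$. In the planted case, \eqref{eq:Delta} with slope $e^{-1/2}a_0$ gives $\Delta\asymp r/T=C_2b$. For $C_2$ large and then $c$ small, $b/\kappa\le|\Delta|\le\kappa/(4\sqrt k)$. By \eqref{eq:supp}, both laws belong to $\cP(p,k,b)$, and $1\in S^*$ exactly in the planted case.

Run the selector, and answer ``planted'' if $1\in\hat S$. This takes time polynomial in $m$ and is correct with probability at least $0.9-o(1)$ in each case, contradicting Assumption \ref{a4}.
\end{proof}

\end{document}
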